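\documentclass{amsart}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\usepackage[colorlinks]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title[A partition-based scheme for mixed-integer recourse]{A Partition-based Approximation Scheme for Two-Stage Stochastic Programs with Mixed-Integer Recourse and Continuous Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give polynomial-time algorithms for two-stage stochastic programs with mixed-integer recourse and a continuous distribution. The dimensions of the recourse matrix, the number of random parameters and the number of integer first-stage variables are fixed, and all coefficients are arbitrary. For a uniform distribution on a polytope, the expected recourse cost can be computed exactly, although it may involve exponentially many different integer programs. For uniform, Gaussian and other densities, the optimization problem can be solved to within $\eps$ times the integrality gap of the second stage, in time polynomial in the input size and $1/\eps$. The method divides the first-stage set into polynomially many regions and solves a stochastic program with linear recourse on each. Unless $\mathrm P=\mathrm{NP}$, the dependence on $1/\eps$ cannot be made logarithmic, the number of rows must be fixed, and no such scheme exists for distributions given by a finite list of scenarios.
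\end{abstract}

\maketitle

\section{Introduction}

This paper is about the two-stage stochastic program
\begin{equation}\label{eq:P}
\min\left\{F(x):=c^\top x+\E[\Q(x,\xi)] \mid x\in\X\right\}
\end{equation}
whose second stage is the mixed-integer program
\begin{equation}\label{eq:Q}
\Q(x,\xi):=\min\left\{q^\top y \mid Wy\ge h^\xi-T^\xi x,\ y\in\Z^k\times\R^l\right\}.
\end{equation}
The non-empty set $\X$ consists of the points of a polytope in $\R^n$ whose first $n_0$ coordinates are integers. The matrix $W$ has $m$ rows, which include any sign constraints. The random vector $\xi\in\R^d$ has a density $f$ and a finite mean, and $h^\xi=h_0+\sum_i\xi_ih_i$ and $T^\xi=T_0+\sum_i\xi_iT_i$. All data are rational and encoded in binary. By \emph{fixed dimension} we mean that $m,k,l,d$ and $n_0$ are constants. The numbers of continuous first-stage variables and of first-stage constraints are unrestricted.

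We assume that the dual polyhedron $\{\lambda\ge0\mid W^\top\lambda=q\}$ is non-empty, and we write $\Lambda$ for its set of vertices. Let
\[
\bar\Q(x,\xi):=\max_{\lambda\in\Lambda}\lambda^\top(h^\xi-T^\xi x),
\qquad \bar F(x):=c^\top x+\E[\bar\Q(x,\xi)].
\]
Then $\bar\Q\le\Q$, and $\bar\Q$ is the value of the linear relaxation of \eqref{eq:Q} whenever that relaxation is feasible. The input includes a bound $\Gamma>0$ on the integrality gap:
\begin{equation}\label{eq:gap}
\Q(x,\xi)\le\bar\Q(x,\xi)+\Gamma\quad\text{almost surely, for each }x\in\X.
\end{equation}
Such a bound exists under relatively complete recourse. If $W$ is integral with subdeterminants at most $\Delta$ in absolute value, any $\Gamma\ge(k+l)\Delta\|q\|_1$ is valid \cite{CGST}. Minimizing the convex function $\bar F$ therefore solves \eqref{eq:P} with error at most $\Gamma$, and the question is how much of this error can be removed efficiently.

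For $k=0$, Ramirez-Pico and Moreno \cite{RM} showed that a continuous distribution can be handled without sampling. For a given $x$, the optimal dual vertices divide the uncertainty space into finitely many cells, and each cell can be replaced by its conditional mean. Integer variables break this argument. Jensen's inequality no longer gives a lower bound, and the number of cells can be exponential in the input size, as it is for $\Q=\lceil a\xi\rceil$ with $\xi\in[0,1]$ and $a$ large. In addition, $F$ is non-convex and may be discontinuous. Our contribution is the following result.

\begin{theorem}\label{thm:main}
The following statements hold in fixed dimension.
\begin{enumerate}
\item[(a)] If $\xi$ is uniform on a rational polytope, then for rational $x\in\X$ the number $F(x)$ is rational and can be computed in polynomial time. Here $m$ need not be fixed.
\item[(b)] If $\xi$ is uniform on a rational polytope or standard Gaussian, a deterministic algorithm finds $\hat x\in\X$ with
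\[
F(\hat x)\le\inf_{\X}F+\eps\Gamma
\]
in time polynomial in the input size and $1/\eps$. The same holds for all distributions satisfying conditions \textup{(D1)} and \textup{(D2)} of Section~\ref{sec:alg}.
\item[(c)] Unless $\mathrm P=\mathrm{NP}$, the time in \textup{(b)} cannot be made polynomial in the input size and $\log(1/\eps)$. Moreover, attaining $\eps=1/100$ is NP-hard if $\xi$ is given by a finite list of scenarios, or if $m$ is not fixed.
\end{enumerate}
\end{theorem}

Part (b) is the main result. Since $h_i$ and $T_i$ are arbitrary, the right-hand side may be exponentially spread out in some directions, and exponentially concentrated or deterministic in others. Together, (b) and (c) show that in the worst case integer recourse is easier to approximate under these continuous distributions than under discrete ones.

Section~\ref{sec:lit} discusses earlier work. Section~\ref{sec:method} proves (a) and reduces \eqref{eq:P} to polynomially many problems with linear recourse. Section~\ref{sec:alg} turns the reduction into an algorithm and proves (b). Section~\ref{sec:hard} proves (c), and Section~\ref{sec:conc} concludes.

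\section{Literature Review}\label{sec:lit}

Song and Luedtke \cite{SL} developed the adaptive partition-based method for linear recourse and finitely many scenarios. Its generalization to continuous distributions (GAPM) is due to Ramirez-Pico and Moreno \cite{RM}, and Forcier and Lecl\`ere \cite{FL} supplied a general refinement rule and a convergence proof. With uniform distributions, linear recourse is \#P-hard \cite{HKW}. Buchheim \cite{Buc} recently proved that it is polynomially solvable when the numbers of random parameters and of second-stage equations are both fixed, and \#P-hard when only one of them is. These results concern continuous second-stage variables.

General exact methods for integer recourse start from a finite list of scenarios. They include enumeration and branching over regions on which all rounded right-hand sides are constant \cite{SSV,ATS}; there can be exponentially many such regions in fixed dimension. They also include algorithms for block-structured integer programs \cite{HS,CKLPP}, whose running time depends on the magnitude of the entries of $W$. For continuous distributions, explicit formulas are known for simple integer recourse \cite{LV}. For general $W$, Romeijnders, Schultz, van der Vlerk and Klein Haneveld \cite{RSVK} constructed a convex approximation whose error tends to zero with the total variations of the density of the right-hand side; see \cite{Kry} for recent work on such bounds. That error is determined by the instance. It is small when the right-hand side is widely dispersed, and it cannot be reduced by further computation.

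The closest results in technique come from integer programming in fixed dimension. Lenstra \cite{Len} gave a polynomial algorithm for one mixed-integer program. Kannan \cite{Kan} and Eisenbrand and Shmonin \cite{ES} decide whether an integer program is feasible for all right-hand sides in a polyhedron. Barvinok and Woods \cite{BW} count the integer right-hand sides for which it is feasible, and Theorem~\ref{thm:main}(a) is a short consequence of their theorem. A first-stage decision adds a quantifier, and Nguyen and Pak \cite{NP} proved that integer sentences of the form $\exists x\,\forall\xi\,\exists y$ are NP-complete even with fixed numbers of variables and inequalities. Eisenbrand and H\"ahnle \cite{EH} proved NP-hardness and gave an approximation scheme for a related planar problem, that of translating a polygon so that it contains the fewest lattice points. We know of no earlier polynomial-time approximation scheme for \eqref{eq:P} with a continuous distribution and a general recourse matrix of fixed dimensions.

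Our proof borrows several devices. Recursion on lattice hyperplanes goes back to \cite{Len}. Classifying slacks by their order of magnitude is the method used to count vertices of integer hulls \cite{CHKM}. The comparison of linear maps into a torus is the elementary case of quantitative equidistribution; see \cite[Section~3]{GT}. The main new step is Proposition~\ref{prop:scales}, which shows that under a continuous distribution a \emph{constant} number of slack scales suffices.

\section{Partition-based Method for Mixed-Integer Recourse}\label{sec:method}

We separate the convex part of the objective from the truncated gap
\[
\psi(x,\xi):=\min\{\Gamma,\ \Q(x,\xi)-\bar\Q(x,\xi)\}\in[0,\Gamma],
\]
where $\Q=+\infty$ for an infeasible subproblem. By \eqref{eq:gap}, $F(x)=\bar F(x)+\E[\psi(x,\xi)]$ on $\X$. This is the only use we make of \eqref{eq:gap}. A rational affine change of $\xi$ can be absorbed in the data, so we study $\psi$ for $\xi\in[0,1]^d$. Constants hidden in $O(\cdot)$ depend only on the fixed dimensions and can be computed from them.

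\subsection{Relations between integer and relaxed subproblems}

One extra uniform variable $\tau$ turns the expected gap into a probability of integer feasibility. We write $\zeta=(\xi,\tau)\in\R^{d+1}$.

\begin{lemma}\label{lem:rep}
For fixed $k,l,d$, one can compute in polynomial time a matrix $B\in\Z^{m'\times k}$, a number $Y$, and rational maps $s_\lambda(x,\zeta)\in\R^{m'}$ for $\lambda\in\Lambda$, with the following properties.
\begin{enumerate}
\item[(i)] Each $s_\lambda$ is affine in $\zeta$, with coefficients that are affine in $(T_0x,\dots,T_dx)$. The number $m'$ is bounded in terms of $m,k,l,d$.
\item[(ii)] $By\ge s_\lambda(x,\zeta)$ implies $\zeta\in[0,1]^{d+1}$ and $\|y\|_\infty\le Y$.
\item[(iii)] Let $S(x)$ be the set of $\zeta$ such that $By\ge s_\lambda(x,\zeta)$ for some $\lambda\in\Lambda$ and $y\in\Z^k$. For $x\in\X$ and $\xi\in[0,1]^d$,
\begin{equation}\label{eq:rep}
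\int_0^1\mathbf 1_{S(x)}(\xi,\tau)\,d\tau=1-\psi(x,\xi)/\Gamma .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Each vertex $\lambda$ has at most $k+l$ non-zero entries, so $\Lambda$ can be listed in polynomial time. The inequality $\Q\le\bar\Q+\Gamma\tau$ holds exactly when, for some $\lambda\in\Lambda$, the system
\[
Wy\ge h^\xi-T^\xi x,\qquad q^\top y\le\lambda^\top(h^\xi-T^\xi x)+\Gamma\tau
\]
has a solution in $\Z^k\times\R^l$. Remove the $l$ continuous variables by Fourier--Motzkin elimination, and scale the rows so that the coefficients of the integer variables are integers. The multipliers depend only on $W$ and $q$.

Rounding up the right-hand side does not change the integer solutions of the resulting system. For $x\in\X$ and $\zeta\in[0,1]^{d+1}$ the rounded right-hand side has polynomial encoding length. Hence a solvable system has a solution with $\|y\|_\infty\le Y$, for a computable $Y$ of polynomial encoding length \cite[Section~17.1]{Sch}. Append these bounds and the inequalities $0\le\zeta\le1$ as rows. The section of $S(x)$ at $\xi$ is then $\{\tau\in[0,1]\mid\Gamma\tau\ge\Q-\bar\Q\}$, which gives \eqref{eq:rep}.
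\end{proof}

The theorem of Barvinok and Woods \cite[Theorem~1.7]{BW} implies the following. In fixed dimension, the number of points in a coordinate projection of the set of integer points of a rational polytope can be computed in polynomial time.

\begin{proposition}\label{prop:exact}
Fix $k,l,d$. For rational $x\in\X$ and a rational polytope $P\subseteq[0,1]^d$, the integrals of $\bar\Q(x,\cdot)$ and $\psi(x,\cdot)$ over $P$ are rational and can be computed in polynomial time.
\end{proposition}

\begin{proof}
As in GAPM, split $P$ into the polytopes on which one of the distinct affine functions $\xi\mapsto\lambda^\top(h^\xi-T^\xi x)$ is largest. They overlap in null sets, so we may assume that a single $\lambda$ attains the maximum on $P$. The affine function $\bar\Q(x,\cdot)$ is then integrated by triangulating $P$.

By \eqref{eq:rep}, it remains to find the volume of $A=S(x)\cap(P\times[0,1])$. This set is described by $\lambda$ alone, so
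\[
A=\bigcup_{y\in\Z^k}\{\zeta\mid G\zeta+G'y\le g\}
\]
for an integral system with a bounded solution set. Let $D$ be the product of the absolute values of the non-zero minors of $G$ of order $d+1$. Its encoding length is polynomial. Every non-empty intersection of sets in the union has the form $\{G\zeta\le g'\}$ with $g'$ integral, so its vertices lie in $D^{-1}\Z^{d+1}$.

By inclusion--exclusion and Ehrhart's theorem, $|jDA\cap\Z^{d+1}|$ is a polynomial of degree at most $d+1$ in the positive integer $j$, and the coefficient of $j^{d+1}$ is $D^{d+1}\vol A$. The set being counted is the projection of the integer points of $\{(z,y)\mid Gz+jDG'y\le jDg\}$. We count it for $j=1,\dots,d+2$ and interpolate.
\end{proof}

Mapping the support of $\xi$ into the unit cube now proves Theorem~\ref{thm:main}(a).

\subsection{Scales of the slacks}

Each slack of an integer solution can have any of polynomially many orders of magnitude, and different magnitudes lead to different lattice problems. We show that, after a set of small volume is discarded, the slack vectors can be chosen near a constant number of scales. In this subsection and the next, $m,k,d$ denote arbitrary fixed integers with $m,d\ge1$ and $k\ge0$.

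\begin{proposition}\label{prop:scales}
There is a constant $C=C(m,k,d)$ with the following property. Let $\sigma:\R^d\times\R^k\to\R^m$ be a real affine map such that $K=\{\sigma\ge0\}$ is bounded and contained in $[0,1]^d\times\R^k$. Call $\zeta$ \emph{served} if $\sigma(\zeta,y)\ge0$ for some $y\in\Z^k$. For every $\eps\in(0,1/2]$ there is a set $\mathcal W$ of at most $C$ vectors, each with $0\le w_i\le\max_K\sigma_i$, such that every served $\zeta$ outside a set of volume at most $\eps$ satisfies
\[
\eps^Cw\le\sigma(\zeta,y)\le w\qquad\text{for some }y\in\Z^k\text{ and }w\in\mathcal W.
\]
\end{proposition}

\begin{proof}
We use induction on $k$. The integer points of an affine hyperplane $H\subset\R^k$, if there are any, form a coset of a lattice of rank less than $k$. Parametrizing this coset gives an instance with smaller $k$ and the same $m$ and $d$. We call this \emph{restricting to $H$}. No restriction occurs below when $k=0$, so the argument also covers the base case.

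Suppose first that $K$ lies in a hyperplane of $\R^{d+k}$. If its equation involves $\zeta$, the served points form a null set. Otherwise we restrict to it. We may therefore assume that $K$ has interior points.

Let $w_i=\max_K\sigma_i$. Rows with $w_i=0$ vanish identically and can be ignored. Rescale the other rows so that $w_i=1$. Since $K$ is bounded, $\|z\|=\max_i|\sigma_i(z)-\sigma_i(0)|$ is a norm, and $K$ has diameter at most $1$ in this norm. Averaging one maximizer of each $\sigma_i$ gives $z_0\in K$ with $\sigma_i(z_0)\ge1/m$ for all $i$.

\emph{Step 1: dense and discrete directions.}
Let $G=\R^d\times\Z^k$, and let $V(\delta)$ be the linear span of the elements of $G$ of norm at most $\delta$. It contains $\R^d\times\{0\}$. For $\delta\in(0,1]$ define
\begin{gather*}
\theta=\frac{(\delta/4)^k}{(k+1)!},\qquad
\rho=\frac{\delta\theta}{4m},\qquad
M=\left\lceil(5/\rho)^{d+k}\right\rceil,\\
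J=\lceil 2M/\eps\rceil,\qquad
\delta'=\frac{\rho}{(d+k)J}.
\end{gather*}
Start with $\delta=1$ and replace $\delta$ by $\delta'$ until $V(\delta')=V(\delta)$. Each replacement lowers the dimension of $V(\delta)$, so there are at most $k$ of them. For the final $\delta$, write $V=V(\delta)$ and $\eta=\theta/(2mJ)$. Then $\eta\ge\eps^{O(1)}$.

The space $V$ has a basis of elements of $G$ of norm at most $\delta'$. Rounding coordinates in this basis shows that
\begin{equation}\label{eq:dense}
\text{every point of $V$ is within distance $\rho/J$ of $G\cap V$.}
\end{equation}
Suppose that $g\in G$ is within $\delta/2$ of $V$. By \eqref{eq:dense}, subtracting an element of $G\cap V$ leaves a vector of norm at most $\delta$, so $g\in V$.

Let a bar denote images in $\R^{d+k}/V$, a space of dimension $r\le k$ with the quotient norm. We have shown that $\bar G$ is a full-rank lattice whose non-zero vectors have norm greater than $\delta/2$.

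\emph{Step 2: points whose image is near the boundary.}
Let $K'=\theta z_0+(1-\theta)K$. On $K'$ we have $\sigma_i\ge\theta/m$ for all $i$. If $r=0$, the set $\bar K\setminus\bar K'$ is empty. Let $r\ge1$. The balls of radius $\delta/4$ around the points of $\bar G$ are disjoint, and $\bar K$ lies in a ball of radius $1$. Thus $\det\bar G\ge(\delta/4)^r\vol\bar K$, and
\[
\vol(\bar K\setminus\bar K')\le r\theta\vol\bar K<\det\bar G/r!.
\]
Each facet of $\bar K'$ is the image of a face of $K'$, so there are at most $2^m$ facets. The points of $\bar K$ that violate the inequality of a given facet form a convex set of volume less than $\det\bar G/r!$. Such a set cannot contain $r+1$ affinely independent points of $\bar G$. Hence the points of $\bar G$ in $\bar K\setminus\bar K'$ lie on at most $2^m$ hyperplanes.

Since $V\supseteq\R^d\times\{0\}$, the preimage of each of these hyperplanes has the form $\R^d\times H$. Restrict to each $H$, apply the induction hypothesis with error $\eps/2^{m+1}$, and put the resulting vectors in $\mathcal W$. The exceptional sets have total volume at most $\eps/2$.

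\emph{Step 3: the remaining points.}
Add $w$ to $\mathcal W$. Call $\zeta$ \emph{good} if some $y\in\Z^k$ satisfies $\sigma_i(\zeta,y)\ge\eta$ for all $i$. In that case $(\zeta,y)\in K$, so $\zeta$ lies in the unit cube and $\eta w\le\sigma(\zeta,y)\le w$.

Let $Z=\{z\in G\cap K\mid\bar z\in\bar K'\}$. It remains to show that the first components of points of $Z$ that are not good form a set of volume at most $\eps/2$. By the usual volume bound for nets, $Z$ is the union of at most $M$ compact sets of diameter at most $\rho$. Let $Z_1$ be one of them, and let $A$ be the set of first components of points of $Z_1$ that are not good.

Fix $z_1\in Z_1$, and choose $z_2\in K'$ with $z_2-z_1\in V$. By \eqref{eq:dense} there is $g=(g_1,g_2)\in G$ with $\|Jg-(z_2-z_1)\|\le\rho$. Every $z\in Z_1$ then satisfies $\|z+Jg-z_2\|\le2\rho$, so
\[
\sigma_i(z+Jg)\ge\theta/m-2\rho\ge\theta/(2m).
\]
As $\sigma_i$ is affine and $\sigma_i(z)\ge0$, it follows that $\sigma_i(z+jg)\ge\eta$ for $j=1,\dots,J$.

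The points $z+jg$ belong to $G$. Thus, for $1\le j\le J$, the set $A+jg_1$ consists of good points and is disjoint from $A$. As in the proof of Poincar\'e's recurrence theorem, the sets $A,A+g_1,\dots,A+Jg_1$ are therefore pairwise disjoint. They all lie in the unit cube, so $\vol A\le1/J$. Summing over the pieces of $Z$ gives at most $M/J\le\eps/2$.
\end{proof}

\subsection{Periodic certificates of feasibility}

At a given scale, feasibility can be certified by some linear inequalities and one Lipschitz function on a torus. The Lipschitz constant does not depend on the size of the coefficients.

Let $B\in\Z^{m\times k}$ and let $\alpha,\eta\in(0,1/2]$ be rational. Put $R=\lceil10dm/\alpha\rceil$, and let $\omega$ be the largest power of two smaller than $1/(2^kR)$. Let $w\in\R^m$ be a vector of powers of two, all at least $\omega$. Call row $i$ \emph{thin} if $w_i=\omega$, and define
\[
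L=\diag(w)^{-1}B\Z^k,\qquad
I=\{u\in[0,1]^m\mid u_i\ge\eta\text{ for every row $i$ that is not thin}\}.
\]

\begin{lemma}\label{lem:cert}
There are a rational orthogonal projection $\Pi$ and a rational invertible matrix $U$, both computable in polynomial time, and a $\Z^m$-periodic function $\Psi:\R^m\to[0,1]$ with Lipschitz constant $O(R/\eta)$, such that:
\begin{enumerate}
\item[(i)] If $\|\Pi u\|_\infty\le R$, $u_i\ge0$ in the thin rows, and $\Psi(U^{-1}u)>0$, then $u+L$ contains a non-negative vector.
\item[(ii)] Let $u:[0,1]^d\to\R^m$ be an affine map that takes some value in $I$, and suppose that $A=\{\zeta\mid u(\zeta)\in I+L\}$ has volume at least $\alpha$. Then $\|\Pi u\|_\infty\le R$ on $[0,1]^d$. Moreover, every $\zeta\in A$ satisfies $\Psi(U^{-1}u(\zeta))=1$ and $u_i(\zeta)\ge0$ in the thin rows.
\end{enumerate}
\end{lemma}

\begin{proof}
Norms without a subscript are Euclidean in this proof. Compute an LLL-reduced basis $b_1,b_2,\dots$ of the rational lattice $L$. Its Gram--Schmidt vectors satisfy $\|b_i\|^2\le2^{j-1}\|b_j^*\|^2$ for $i\le j$ \cite[Proposition~1.6]{LLL}. Let $j$ be the last index with $\|b_j^*\|<R$, or $j=0$ if there is none. Let $L'$ be generated by $b_1,\dots,b_j$, and let $\Pi$ project onto the orthogonal complement of $L'$. Then $\|b_i\|\le2^kR$ for $i\le j$. Considering the last non-zero coordinate of $z$ in the basis gives
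\begin{equation}\label{eq:sep}
\|\Pi z\|\ge R\qquad\text{for all }z\in L\setminus L'.
\end{equation}
In a thin row, vectors of $L$ have entries that are multiples of $1/\omega>2^kR$. Hence all vectors of $L'$ vanish in the thin rows.

Complete $b_1,\dots,b_j$ with an orthogonal rational basis of the range of $\Pi$ whose vectors have lengths in $[4mR,8mR]$. Let $U$ have these $m$ vectors as columns. Then $\|U\|=O(R)$, and $\|\Pi z\|\ge4mR$ for $z\in U\Z^m\setminus L'$. Define
\[
\Psi(\vartheta)=\max\left\{0,\ 1-\dist(U\vartheta,\,I+U\Z^m)/\eta\right\}.
\]

(i) There is $z\in U\Z^m$ with $\dist(u+z,I)<\eta$. Then $\|\Pi z\|\le2m+mR<4mR$, so $z\in L'\subseteq L$. In a thin row, $(u+z)_i=u_i\ge0$. In the other rows, $(u+z)_i>0$ by the definition of $I$.

(ii) For $\zeta\in A$, the point $\Pi u(\zeta)$ lies in a ball of radius $m$ around a point of $\Pi L$. By \eqref{eq:sep}, these balls are at distance at least $R-2m\ge R/2$ from one another. Let $\nu$ be the norm of a non-zero partial derivative of $\Pi u$. A unit segment in that coordinate direction is mapped onto a segment of length $\nu$. The image meets at most $1+2\nu/R$ balls, each in length at most $2m$. By Fubini's theorem,
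\[
\alpha\le\frac{2m}{\nu}+\frac{4m}{R}\le\frac{2m}{\nu}+\frac\alpha2,
\]
so $\nu\le4m/\alpha$. Since $u$ takes a value in $I$, we get $\|\Pi u\|\le m+4dm/\alpha\le R/2$ on the cube.

Now let $u(\zeta)+z\in I$ with $z\in L$. Then $\|\Pi z\|\le m+R/2<R$, so $z\in L'$ by \eqref{eq:sep}. The last two claims follow because $L'\subseteq U\Z^m$ and $L'$ vanishes in the thin rows.
\end{proof}

The average of a periodic Lipschitz function along an affine map is nearly determined by a few linear conditions on the map.

\begin{lemma}\label{lem:fourier}
Fix $t$. Let $\Phi:\R^t\to[0,1]$ be $\Z^t$-periodic and $\ell$-Lipschitz, let $H\ge1$ be an integer, and let $\gamma>0$. Consider two affine maps $\vartheta+M\zeta$ and $\vartheta'+M'\zeta$ from $\R^d$ to $\R^t$. Suppose that $\vartheta-\vartheta'$ is within $\gamma$ of $\Z^t$ in the maximum norm, and that every $\kappa\in\Z^t$ with $\|\kappa\|_\infty\le H$ satisfies
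\[
\|(M-M')^\top\kappa\|_\infty\le\gamma
\qquad\text{or}\qquad
\min\{\|M^\top\kappa\|_\infty,\|(M')^\top\kappa\|_\infty\}\ge N_1/\gamma .
\]
Then, on every axis-parallel cube of side $1/N_1$ in $[0,1]^d$, the averages of $\Phi(\vartheta+M\zeta)$ and $\Phi(\vartheta'+M'\zeta)$ differ by $O(\ell H^{-1/2}+H^{t+1}\gamma)$.
\end{lemma}

\begin{proof}
Convolution with the product Fej\'er kernel approximates $\Phi$ uniformly within $O(\ell H^{-1/2})$. The result is a combination of the characters $e^{2\pi i\kappa^\top(\cdot)}$ with $\|\kappa\|_\infty\le H$, with coefficients of modulus at most $1$. If $\kappa$ satisfies the first alternative, the two phases differ modulo $1$ by at most $(tH+d)\gamma$ throughout the cube. If it satisfies the second, integrating along a coordinate with a large coefficient shows that each of the two averages has modulus at most $\gamma/\pi$. Now sum over the $(2H+1)^t$ characters.
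\end{proof}

\subsection{Construction of the first-stage regions}

Let $\mathcal P_N$ be the partition of $[0,1]^d$ into $N^d$ congruent cubes. For $P\in\mathcal P_N$, let $\psi^P(x)$ be the average of $\psi(x,\cdot)$ over $P$. A \emph{region} is a set
\[
\{x\in\X\mid (x,z)\in D\text{ for some integer vector }z\},
\]
where $D$ is a rational polytope and $z$ has $O(1)$ coordinates.

\begin{theorem}\label{thm:regions}
In fixed dimension, given an integer $N\ge2$, one can construct regions $\X_1,\dots,\X_J$ in time polynomial in the input size and $N$, with the following property. Every $x^*\in\X$ belongs to a region $\X_j$ such that
\[
\psi^P(x)\le\psi^P(x^*)+\Gamma/N\qquad\text{for all }x\in\X_j\text{ and all }P\in\mathcal P_N.
\]
\end{theorem}

\begin{proof}
Take $B,Y,s_\lambda$ from Lemma~\ref{lem:rep}. We apply the three preceding results with $m'$ and $d+1$ in place of $m$ and $d$. Put $\beta=N^{-d-1}/4$.

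\emph{Step 1: parameters.}
For any $x^*\in\X$, apply Proposition~\ref{prop:scales} to each map $By-s_\lambda(x^*,\zeta)$ with error $\beta/|\Lambda|$. Since $|\Lambda|=O(1)$, there are an integer $C_0=O(1)$ and a rational $\eta\ge N^{-O(1)}$, both independent of $x^*$, with the following property. There are at most $C_0$ pairs $(\lambda_a,w_a)$ such that every $\zeta\in S(x^*)$ outside a set of volume at most $\beta$ satisfies
\begin{equation}\label{eq:window}
2\eta w_a\le By-s_{\lambda_a}(x^*,\zeta)\le w_a\qquad\text{for some $a$ and some }y\in\Z^k.
\end{equation}
As $x$, $y$ and $\zeta$ are bounded, the entries of the $w_a$ are at most a computable number $\Sigma\ge1$ of polynomial encoding length.

Put $\alpha=\beta/C_0$, and let $R$ and $\omega$ be as in Lemma~\ref{lem:cert}. Divide $[0,1]^{d+1}$ into \emph{small cubes} of side $1/N_1$, where $N_1$ is a multiple of $N$. The small cubes that meet a given hyperplane have total volume $O(1/N_1)$. Choose $N_1=N^{O(1)}$ so that, for any $C_0m'$ hyperplanes, the small cubes meeting them have total volume at most $\beta$. Finally, choose integers $H$ and $1/\gamma$, both $N^{O(1)}$, so that the error in Lemma~\ref{lem:fourier} is at most $\beta$ when $t\le C_0m'$ and $\ell$ is the Lipschitz bound of Lemma~\ref{lem:cert}.

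\emph{Step 2: the regions.}
A \emph{pattern} is a list of at most $C_0$ pairs $(\lambda_a,w_a)$ in which $\lambda_a\in\Lambda$ and the entries of $w_a$ are powers of two in $[\omega,2\Sigma]$. There are polynomially many patterns. For each pair of a pattern, let $L_a,I_a,\Pi_a,U_a,\Psi_a$ be as in Lemma~\ref{lem:cert}. Introduce a variable $y_a\in\Z^k$, and put
\[
u_a(x,y_a,\zeta)=\diag(w_a)^{-1}\big(By_a-s_{\lambda_a}(x,\zeta)\big).
\]
With $\mathbf y=(y_a)_a$, stack the vectors $U_a^{-1}u_a$ to obtain
\[
\Theta(x,\mathbf y,\zeta)=\vartheta(x,\mathbf y)+M(x)\zeta\in\R^t,\qquad t\le C_0m'.
\]
Introduce one more variable $p\in\Z^t$, and consider the following affine functions of $(x,\mathbf y,p)$:
\begin{enumerate}
\item[(A)] $R\pm(\Pi_au_a(x,y_a,\zeta))_i$, for all $a,i$ and all vertices $\zeta$ of $[0,1]^{d+1}$;
\item[(B)] $(u_a(x,y_a,\zeta))_i$, for all $a$, all thin rows $i$ of $w_a$, and all vertices $\zeta$ of small cubes;
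\item[(C)] $(\vartheta(x,\mathbf y)-p)_i-j\gamma$ and $(M(x)^\top\kappa)_i-j\gamma$, for all coordinates $i$, all integers $|j|\le N_1/\gamma^2$, and all $\kappa\in\Z^t$ with $\|\kappa\|_\infty\le H$.
\end{enumerate}
There are $N^{O(1)}$ such functions. They depend on $x$ only through $(T_0x,\dots,T_dx)$, so they define a hyperplane arrangement in fixed dimension. Its sign vectors are polynomially many and can be listed by linear programming, adding one function at a time.

For each sign vector, impose the corresponding equations and inequalities, with strict inequalities made weak. Add the linear constraints of $\X$, the bounds $\|\mathbf y\|_\infty\le Y$, and $0\le\vartheta(x,\mathbf y)-p\le1$. This defines a region with $z=(\mathbf y,p)$. The list $\X_1,\dots,\X_J$ consists of these regions, over all patterns and sign vectors.

\emph{Step 3: the region of $x^*$.}
Take the pairs in \eqref{eq:window}, and round each entry of $w_a$ up to the nearest power of two that is at least $\omega$. An entry that does not become $\omega$ grows by a factor less than two. So every $\zeta$ satisfying \eqref{eq:window} lies in one of the sets
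\[
A_a=\{\zeta\mid u_a(x^*,y,\zeta)\in I_a\text{ for some }y\in\Z^k\}.
\]
Discard the pairs with $\vol A_a<\alpha$. The remaining pairs form a pattern, and their sets $A_a$ cover $S(x^*)$ up to volume $2\beta$.

For each remaining $a$, let $y_a^*$ be an integer vector witnessing that some point belongs to $A_a$. Then $\|y_a^*\|_\infty\le Y$, and the map $u_a^*=u_a(x^*,y_a^*,\cdot)$ satisfies the hypotheses of Lemma~\ref{lem:cert}(ii) with $A=A_a$. Put $p^*=\lfloor\vartheta(x^*,\mathbf y^*)\rfloor$, and let $\X_j$ be the region of the sign vector of $(x^*,\mathbf y^*,p^*)$. It contains $x^*$.

\emph{Step 4: comparison.}
Let $x\in\X_j$, with integer vector $(\mathbf y,p)$. Any function in (A)--(C) that is non-negative at $(x^*,\mathbf y^*,p^*)$ is non-negative at $(x,\mathbf y,p)$, and the same holds for non-positive functions. Write $\Theta^*$ and $\Theta$ for the corresponding maps of $\zeta$.

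Call $a$ \emph{active} on a small cube $\square$ if all thin rows of $u_a^*$ are non-negative throughout $\square$. Define $\Phi_\square:\R^t\to[0,1]$ as the maximum of $\Psi_a$ over the active $a$, each applied to its own block of coordinates. The maximum is $0$ if no $a$ is active. We make three observations.

First, $\Phi_\square(\Theta(\zeta))\le\mathbf 1_{S(x)}(\zeta)$ on $\square$. Indeed, Lemma~\ref{lem:cert}(ii), the functions (A) and convexity give $\|\Pi_au_a(x,y_a,\cdot)\|_\infty\le R$ on the unit cube. For active $a$, the functions (B) show that the thin rows of $u_a(x,y_a,\cdot)$ are non-negative on $\square$. If the term $\Psi_a$ is positive at $\zeta\in\square$, Lemma~\ref{lem:cert}(i) gives $y\in\Z^k$ with $By\ge s_{\lambda_a}(x,\zeta)$.

Second, the averages of $\Phi_\square\circ\Theta$ and $\Phi_\square\circ\Theta^*$ over $\square$ differ by at most $\beta$. To see this, note that (C) places each coordinate of $\vartheta-p$ in the same interval of length $\gamma$ at both points. It does the same for each coordinate of $M^\top\kappa$, unless that coordinate has absolute value at least $N_1/\gamma$ at both points. So Lemma~\ref{lem:fourier} applies.

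Third, let $\zeta\in\square\cap A_a$. If $a$ is active on $\square$, then $\Phi_\square(\Theta^*(\zeta))=1$ by Lemma~\ref{lem:cert}(ii). Otherwise some thin row of $u_a^*$ is negative somewhere on $\square$, while by the same lemma it is non-negative at $\zeta$. The zero set of that row is then a hyperplane meeting $\square$. By the choice of $N_1$, the small cubes where this happens have total volume at most $\beta$.

Let $P\in\mathcal P_N$, and sum over the small cubes in $\hat P=P\times[0,1]$. The three observations give
\begin{align*}
\vol(S(x)\cap\hat P)
&\ge\sum_\square\int_\square\Phi_\square\circ\Theta
\ \ge\ \sum_\square\int_\square\Phi_\square\circ\Theta^*-\beta\\
&\ge\vol(S(x^*)\cap\hat P)-4\beta .
\end{align*}
By \eqref{eq:rep}, $\psi^P(x)-\psi^P(x^*)\le4\beta\Gamma N^d=\Gamma/N$.
\end{proof}

An \emph{$N$-histogram} is a probability density that, after a rational affine change of coordinates, is constant on each cube of $\mathcal P_N$ and vanishes elsewhere. Every density is a limit of histograms in $L^1$, so the next statement applies to every distribution with a density and a finite mean.

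\begin{corollary}\label{cor:reduce}
Let $f_N$ be an $N$-histogram with $\|f-f_N\|_1\le\eps$, and construct the regions in its coordinates. For each non-empty region, let $x_j\in\X_j$ be a solution within $\eps\Gamma$ of optimal for
\begin{equation}\label{eq:sub}
\min\left\{c^\top x+\E[\bar\Q(x,\xi)]\mid x\in\X_j\right\}.
\end{equation}
Then $\min_jF(x_j)\le\inf_\X F+(2\eps+1/N)\Gamma$.
\end{corollary}

\begin{proof}
Let $x^*\in\X$, and let $\X_j$ be its region from Theorem~\ref{thm:regions}. Then $\bar F(x_j)\le\bar F(x^*)+\eps\Gamma$. The function $\psi(x_j,\cdot)-\psi(x^*,\cdot)$ is bounded by $\Gamma$ in absolute value and has mean at most $\Gamma/N$ under $f_N$. Its mean under $f$ is therefore at most $\Gamma/N+\eps\Gamma$.
\end{proof}

Problem \eqref{eq:sub} has linear recourse and a closed first-stage set, so it belongs to the class treated in \cite{RM}. The two constructions play different roles. GAPM divides the uncertainty space for a given decision. Theorem~\ref{thm:regions} divides the decision space into possibly overlapping regions, and the same regions serve every histogram on the grid $\mathcal P_N$.

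\section{Algorithm implementation}\label{sec:alg}

The algorithm needs two kinds of access to the distribution.
\begin{enumerate}
\item[(D1)] The integrals of $f,\xi_1f,\dots,\xi_df$ over a rational polyhedron can be computed within $2^{-b}$ in time polynomial in the input size and $b$.
\item[(D2)] A rational histogram $f_N$ with $\|f-f_N\|_1\le\eps$ can be listed, cell by cell, in time polynomial in the input size and $1/\eps$.
\end{enumerate}
The quantities in (D1) are the cell probabilities and first moments that GAPM uses.

For the uniform distribution on a full-dimensional polytope, (D1) follows by triangulation. For (D2), find a simplex of largest volume spanned by vertices of the polytope. Every point of the polytope has barycentric coordinates in $[-1,1]$ with respect to it. A rational affine map therefore places the polytope in $[0,1]^d$ with volume at least $2^{-d}/d!$. Its boundary meets $O(N^{d-1})$ cubes of $\mathcal P_N$, so averaging $f$ over each cube changes it by $O(1/N)$ in $L^1$.

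For the standard Gaussian distribution, (D1) follows by truncating to a cube of side $O(\sqrt b)$ and integrating a Taylor polynomial of the density of degree $O(b)$. Condition (D2) follows by truncation, because the density is Lipschitz.

We also use two results of Gr\"otschel, Lov\'asz and Schrijver \cite[Sections~4.3 and~6.7]{GLS}. Suppose that a convex function on $\R^n$ can be evaluated within $2^{-b}$ in polynomial time and has a Lipschitz constant of polynomial encoding length. Then it can be minimized within $2^{-b}$ in polynomial time over a rational polytope and, when $n$ is fixed, over the integer points of a ball.

\begin{lemma}\label{lem:sub}
Under \textup{(D1)}, problem \eqref{eq:sub} can be solved within $2^{-b}$ in time polynomial in its encoding length and $b$.
\end{lemma}

\begin{proof}
Empty regions are detected by Lenstra's algorithm \cite{Len}. The function $\bar F$ is convex on $\R^n$ and has a Lipschitz constant of polynomial encoding length. It is evaluated by applying (D1) to the polyhedra on which $\bar\Q(x,\cdot)$ is affine.

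Let $D$ be the polytope of the region, including the linear constraints of $\X$. For $v=(x,z)\in D$, let $v_I$ be the $O(1)$ coordinates that must be integers. Define
\[
\varphi(u)=\min\{\bar F(x)+\mu\|u-v_I\|_1\mid v=(x,z)\in D\}.
\]
This function is convex and can be evaluated by the first result above. An integer $u$ outside the projection of $D$ is at distance at least $2^{-\mathrm{poly}}$ from that projection. If $u$ is in the projection, Hoffman's bound shows that each $v\in D$ is within $2^{\mathrm{poly}}\|u-v_I\|_1$ of the fibre over $u$.

So we can compute $\mu$ of polynomial encoding length such that, for integer $u$, the value $\varphi(u)$ is the minimum of $\bar F$ on the fibre if the fibre is non-empty, and exceeds $1+\max_D\bar F$ otherwise. Minimize $\varphi$ over the integer points of a ball containing the projection of $D$, and then minimize $\bar F$ over the chosen fibre.
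\end{proof}

\begin{algorithm}[tbhp]
\begin{algorithmic}[1]
\REQUIRE An instance of \eqref{eq:P}, the bound $\Gamma$, and $\eps\in(0,1)$
\ENSURE $\hat x\in\X$ with $F(\hat x)\le\inf_\X F+\eps\Gamma$
\STATE Compute an $N$-histogram $f_N$ with $\|f-f_N\|_1\le\eps/6$, subdividing its cells so that $N\ge6/\eps$, and pass to its coordinates
\STATE Construct the regions $\X_1,\dots,\X_J$ of Theorem~\ref{thm:regions}
\FOR{each non-empty region $\X_j$}
\STATE Solve \eqref{eq:sub} within $\eps\Gamma/6$, obtaining $x_j$
\STATE Estimate $\tilde F(x_j):=\bar F(x_j)+\int\psi(x_j,\xi)f_N(\xi)\,d\xi$ within $\eps\Gamma/6$
\ENDFOR
\RETURN the point $\hat x=x_j$ with the smallest estimate
\end{algorithmic}
\caption{Approximation scheme for mixed-integer recourse}\label{alg:main}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Algorithm~\ref{alg:main} runs in polynomial time by (D1), (D2), Theorem~\ref{thm:regions}, Lemma~\ref{lem:sub} and Proposition~\ref{prop:exact}. Put $e=\eps\Gamma/6$, so that $|\tilde F-F|\le e$ on $\X$. Let $x^*\in\X$, and let $\X_j$ be its region. Then $\tilde F(x_j)\le\tilde F(x^*)+e+\Gamma/N\le\tilde F(x^*)+2e$. Hence
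\[
F(\hat x)\le\tilde F(\hat x)+e\le\tilde F(x_j)+3e\le\tilde F(x^*)+5e\le F(x^*)+6e. \qedhere
\]
\end{proof}

Without assumption \eqref{eq:gap}, the same proof shows that the algorithm minimizes $\bar F+\E[\psi]$ within $\eps\Gamma$. For $c=0$, $q=0$ and $\Gamma=1$, we have $\Lambda=\{0\}$, and $\psi$ is the indicator of infeasibility. This gives an approximate counterpart of the $\exists\forall\exists$ problem shown to be NP-complete in \cite{NP}.

\begin{corollary}
In fixed dimension and under \textup{(D1)} and \textup{(D2)}, the probability that \eqref{eq:Q} is feasible can be maximized over $x\in\X$ within $\eps$, in time polynomial in the input size and $1/\eps$.
\end{corollary}

\section{Hard instances}\label{sec:hard}

Two families of instances prove Theorem~\ref{thm:main}(c). The first concerns the accuracy. The second concerns the distribution and the number of rows.

\subsection{Quadratic congruences}

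Given positive integers $a,b,g$, it is NP-complete to decide whether $x_1^2\equiv a\pmod b$ for some integer $1\le x_1\le g$ \cite{MA}. As in \cite{DHKW}, this asks whether the minimum of the integer-valued quartic $\pi(x)=(x_1^2-a-bx_2)^2$ over
\[
\X=\{x\in\Z^2\mid 1\le x_1\le g,\ |x_2|\le a+g^2\}
\]
is zero. We show that $\pi$ is an expected recourse function, up to a constant.

\begin{proposition}
There is a fixed $0/1$ matrix $W$ for which solving \eqref{eq:P} within $1/2$ is NP-hard, with $n=2$, deterministic $T$, and $\xi$ uniform on $[0,1]^4$.
\end{proposition}

\begin{proof}
Rescale $x_1,x_2$ affinely to $u_1,u_2\in[0,1]$, and let $\mathcal U=\{1,u_1,1-u_1,u_2,1-u_2\}$. For each $\ell\in\mathcal U^4$, introduce an integer variable $y_\ell$ with cost $q_\ell\ge0$ and constraints
\[
y_\ell\ge\xi_j-\ell_j(x),\qquad j=1,\dots,4.
\]
Almost surely, the least feasible $y_\ell$ is $0$ if $\xi_j\le\ell_j(x)$ for all $j$, and $1$ otherwise. Its mean is $1-\prod_j\ell_j(x)$.

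Every monomial of degree at most four in $u_1,u_2$ is a product $\prod_j\ell_j$ with $\ell\in\mathcal U^4$. The identity
\[
\ell_1\ell_2\ell_3\ell_4=1-\sum_{j=1}^4\ell_1\cdots\ell_{j-1}(1-\ell_j)
\]
shows that it is also equal to one minus a sum of such products. Use the first form for monomials with a negative coefficient in $\pi$, and the second for the others. This gives $q\ge0$ such that, with $c=0$, the function $F-\pi$ is constant on $\X$. A solution within $1/2$ then minimizes $\pi$.
\end{proof}

Here $\Gamma=1+\sum_\ell q_\ell$ is valid and has polynomial encoding length. A running time polynomial in $\log(1/\eps)$ would therefore imply $\mathrm P=\mathrm{NP}$.

\subsection{Maximum cut}

We encode many choices in one integer by means of its residues, as in hardness proofs for Diophantine approximation \cite{Lag,EH}. Take a graph with edges $e=1,\dots,M$, and assign distinct primes $p_i>1000$ of polynomial magnitude to its vertices. Let $\X=\{0,1,\dots,\prod_ip_i\}$, and let $\langle t\rangle$ be the distance from $t$ to $\Z$. For an edge $e$ with ends $i<j$, put
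\[
g_e(x)=\frac{x}{p_i}-\frac{x}{p_j}-\frac12,
\qquad\text{and let}\qquad
\phi(x)=\frac1M\sum_{e=1}^M\langle g_e(x)\rangle .
\]

\begin{lemma}\label{lem:cut}
Minimizing $\phi$ over $\X$ within $1/100$ is NP-hard.
\end{lemma}

\begin{proof}
Let $u^*\le1/2$ be the fraction of edges left uncut by a maximum cut. By the Chinese remainder theorem, some $x\in\X$ has residue $0$ modulo $p_i$ on one side of this cut and $(p_i-1)/2$ on the other. Thus $\min\phi\le u^*/2+0.001$.

Conversely, given $x$, place vertex $i$ at $x/p_i$ on the circle $\R/\Z$, and cut with a random half-circle as in \cite{GW}. Edge $e$ is left uncut with probability $2\langle g_e(x)\rangle$. Half-circles produce only polynomially many cuts, so we can find one that leaves at most a fraction $2\phi(x)$ uncut. If $x$ is within $1/100$ of optimal, this cut contains at least a fraction $1-u^*-0.022\ge0.956(1-u^*)$ of the edges. Approximating the maximum cut within any fixed ratio above $16/17$ is NP-hard \cite{Has}.
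\end{proof}

\begin{proposition}
Let $n=k=l=d=1$ and $\Gamma=1/2$. Solving \eqref{eq:P} within $\Gamma/100$ is NP-hard in each of the following cases:
\begin{enumerate}
\item[(i)] $m=2$, and $\xi$ is uniform on a finite list of scenarios;
\item[(ii)] $\xi$ is uniform on an interval, $T$ is deterministic, and $m$ is part of the input.
\end{enumerate}
\end{proposition}

\begin{proof}
Take $c=0$. We use the identity
\begin{multline*}
\min\{y_2\mid y_2-y_1\ge s_1,\ y_2+y_1\ge s_2,\ y_1\in\Z,\ y_2\in\R\}\\
=\frac{s_1+s_2}{2}+\left\langle\frac{s_2-s_1}{2}\right\rangle .
\end{multline*}
The first term is the value of the linear relaxation, so $\Gamma=1/2$ is valid.

(i) Let $s_2=-s_1=\xi x-1/2$, with one scenario $\xi=1/p_i-1/p_j$ for each edge. Then $F=\phi$, and Lemma~\ref{lem:cut} applies.

(ii) Let $\xi$ be uniform on $[0,M]$, and put $\ell_e(\xi)=e\xi-e(e-1)/2$. Since $\ell_{e+1}-\ell_e=\xi-e$, on $[e-1,e]$ the function $\ell_e$ exceeds all the others by at least $\langle\xi\rangle$. Let $G=\prod_ip_i$, so that $|g_e|\le G$ on $\X$, and let $C=3200G^2$. Use the $2M$ rows
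\[
y_2-y_1\ge C\ell_e(\xi)-g_e(x),\qquad y_2+y_1\ge C\ell_e(\xi)+g_e(x),\qquad e=1,\dots,M.
\]
The identity applies, with $s_1$ and $s_2$ the largest right-hand sides of the two kinds.

The difference $\Q(x,\xi)-C\max_e\ell_e(\xi)$ is always at most $G+1/2$ in absolute value. It equals $\langle g_e(x)\rangle$ when $\xi\in[e-1,e]$ and $\langle\xi\rangle\ge2G/C$. The last condition fails with probability $4G/C$. Up to an additive constant, $F$ therefore differs from $\phi$ by at most $4G(G+1)/C\le1/400$. A point within $1/200$ of optimal for $F$ is within $1/100$ of optimal for $\phi$.
\end{proof}

Case (i) shows why the density matters. A finite distribution can put all its mass in the exceptional set of Proposition~\ref{prop:scales}, and its Fourier coefficients need not decay as in Lemma~\ref{lem:fourier}.

\section{Conclusions}\label{sec:conc}

In fixed dimension, the sampling-free treatment of continuous distributions extends from linear to mixed-integer recourse. For uniform distributions the objective can be evaluated exactly. For uniform, Gaussian and similar distributions, the error of the linear relaxation can be reduced from $\Gamma$ to $\eps\Gamma$ by solving polynomially many problems with linear recourse. Unless $\mathrm P=\mathrm{NP}$, this guarantee is unavailable for arbitrary lists of scenarios.

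These are complexity results. The degrees of the polynomials grow quickly with the dimensions, and Algorithm~\ref{alg:main} is not practical as stated. Generating the regions adaptively, as GAPM generates its cells, is a natural next step. We also leave open whether Theorem~\ref{thm:main}(b) extends to random recourse matrices or to more than two stages.

\end{document}
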